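# SIDE INFORMATION IN CONVEX MINIMIZATION WITHOUT A HESSIAN – A LONG-RUN IMPROVEMENT AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

Let $\tilde\theta_n$ minimize a sample average of convex functions over a compact convex set, and let $\hat\theta_n$ minimize the same average under the empirical likelihood weights that enforce side information $E(u(Z))=0$. The second estimate is known to be at least as efficient as the first when the population criterion has a positive definite Hessian at an interior minimizer. We ask what remains of this when the local shape of the criterion is arbitrary. We assume a unique minimizer, a nonsingular score covariance, and finite moments of all orders for $u$ and for the Lipschitz constant of the criterion. We show that the expected excess risks satisfy $\sum_{j\ge n}j^{-a}\hat r_j\le(1+o(1))\sum_{j\ge n}j^{-a}\tilde r_j$ for every $a\le1/2$, up to a term smaller than any power of $1/n$. This is sharp: for every $a>1/2$, and at individual sample sizes, valid side information can raise the risk by an unbounded factor. In semialgebraic problems $\hat r_n/\tilde r_n$ has a limit of at most one, unless both risks decay faster than every power. For quadratic criteria under linear constraints in two or more dimensions, any smooth loss with polynomially growing gradient can be made worse unless it is a function of the excess risk. The results apply to quantile regression without an error density.

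*AMS 2020 subject classifications:* Primary 62F12; secondary 62G20, 62F30, 90C15.

*Keywords and phrases:* convex conjugate, empirical likelihood, excess risk, M-estimator, quantile regression, side information.

## 1. Introduction.

Empirical likelihood (EL) turns a known moment equation into probability weights on the sample; see Owen [16] and Qin and Lawless [17]. Zhang [22] and Bravo [3] used such weights to reduce the asymptotic variance of M-estimators, and Tang and Leng [21] did so in quantile regression. Tan and Peng [20] observed that the weights, being positive, preserve the convexity of a criterion. With the argument of Hjort and Pollard [10], they obtained the variance reduction for convex criteria whose expectation is locally quadratic. Recently Lou *et al.* [13] proved guaranteed variance reductions for EL-weighted estimators in randomized experiments. Lam and Wang [12] studied how side information reduces the expected excess risk for twice differentiable, strictly convex objectives, and listed other objectives among the directions left open.

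We first recall the estimators. Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $m(z,\vartheta)$ be convex in $\vartheta\in\Theta\subset\mathbb R^k$. The target $\theta$ minimizes $M(\vartheta)=E(m(Z,\vartheta))$, which is assumed finite. The side information is $E(u(Z))=0$ for a known $\mathbb R^d$-valued function $u$. The EL-weights are the positive numbers determined by

$$\pi_{nj}=\frac1n\,\frac1{1+\zeta_n^\top u(Z_j)},\qquad \sum_{j=1}^n\pi_{nj}u(Z_j)=0. \tag{1.1}$$

We put $\pi_{nj}=1/n$ if no such numbers exist. Let $\tilde\theta_n$ and $\hat\theta_n$ be any measurable minimizers over $\Theta$ of

$$M_n(\vartheta)=\frac1n\sum_{j=1}^n m(Z_j,\vartheta)\quad\text{and}\quad \mathbb M_n(\vartheta)=\sum_{j=1}^n\pi_{nj}m(Z_j,\vartheta),$$

respectively. Their expected excess risks are

$$\tilde r_n=E(M(\tilde\theta_n))-M(\theta),\qquad \hat r_n=E(M(\hat\theta_n))-M(\theta).$$

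In this article we ask whether the improvement in [20] is due to the convexity or to the Hessian. Weighting reduces the covariance of the score in either case. With a Hessian at an interior point, the estimator is asymptotically linear in the score and inherits the reduction. Linearity is lost when a constraint is active, when a penalty has a kink, or when the density at a quantile is zero or does not exist. There may then be no rate of convergence and no limit law to compare.

We show that the improvement survives in the long run. Under the conditions of Section 2, which do not restrict the local shape of $M$ around its unique minimizer, the tail sum $\sum_{j\ge n}j^{-1/2}r_j$ is asymptotically the Gaussian expectation of a convex function. It is therefore monotone in the score covariance, although a single term $r_n$ is not. Counterexamples show that the exponent $1/2$ cannot be raised, that uniqueness cannot be dropped, and that the excess risk cannot be replaced by other losses.

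Limit laws for nonregular M-estimators under specific local assumptions are given by Geyer [9], Knight [11] and Brunel [4]. Shinozaki and Chang [19] and Al-Ghattas [1] showed that correct restrictions on the *parameter* can increase risk; here the parameter set is fixed and the noise is reduced. Mani *et al.* [14] found finite-sample losses caused by estimating an adjustment coefficient, whereas the losses below are first-order effects. We know of no earlier comparison of the two estimators that is free of assumptions on local shape.

Two devices in the proofs are borrowed. Carmon, Livni and Yehudayoff [5] used the split of a convex criterion into a linear term and a nonnegative remainder to bound sample complexity. Recovering a risk from an optimal value is an envelope argument [15], close in spirit to Chatterjee [6].

Section 2 states the positive results and applies them to quantile regression. Section 3 gives the counterexamples. All proofs are in Section 4.

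## 2. The main results.

We use the following conditions.

**(K)** $E(u(Z))=0$, the matrix $W=E(u(Z)u(Z)^\top)$ is positive definite, and $\|u(Z)\|$ has finite moments of all orders.

**(C1)** $\Theta$ is compact and convex. The function $m(z,\cdot)$ is convex and $L(z)$-Lipschitz on $\Theta$, and $L(Z)$ has finite moments of all orders.

**(C2)** $M$ has a unique minimizer $\theta$ on $\Theta$.

**(C3)** There is a score $D(Z)$ with mean zero, finite moments of all orders and positive definite covariance $K$, such that

$$R(z,t):=m(z,\theta+t)-m(z,\theta)-D(z)^\top t\ge0,\qquad t\in T:=\Theta-\theta. \tag{2.1}$$

Inequality (2.1) expresses first-order optimality. If $D_0(z)$ is a subgradient of $m(z,\cdot)$ at $\theta$ whose mean $\mu$ satisfies $\mu^\top t\ge0$ on $T$, then $D=D_0-\mu$ satisfies it. The substance of (C3) is that $K$ is nonsingular, as in [20]. Compactness and the higher moments are not required in [20]; we need them to control expectations at arbitrary polynomial rates. The Cox partial likelihood treated there is not a sample average and is not covered here.

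Put

$$C=E(D(Z)u(Z)^\top),\qquad \Sigma=K-CW^{-1}C^\top,$$

and let $\lambda\in[0,1]$ be the largest eigenvalue of $K^{-1}\Sigma$. Thus $\lambda<1$ exactly when $C$ has rank $k$. The excess risk and its conjugate are

$$\Psi(t)=M(\theta+t)-M(\theta),\qquad \Psi^*(g)=\max_{t\in T}\big(g^\top t-\Psi(t)\big).$$

Let $\xi$ be standard normal in $\mathbb R^k$. For a covariance matrix $S$ and $x>0$, define

$$\Gamma_x(S)=E\big(\Psi^*(x^{-1/2}S^{1/2}\xi)\big),\qquad 
\rho_x(S)=E\big((\|\xi\|^2-k-1)\,\Psi^*(x^{-1/2}S^{1/2}\xi)\big).$$

**THEOREM 2.1.** *Suppose (K) and (C1)–(C3) hold. Let $(r_n,S)$ be either $(\hat r_n,\Sigma)$ or $(\tilde r_n,K)$. Fix $A>0$ and put $e_n=n^{-1/16}\Gamma_n(K)+n^{-A}$. Then*

$$r_n=\rho_n(S)+O(e_n), \tag{2.2}$$

$$\frac1{2\sqrt n}\sum_{j\ge n}\frac{r_j}{\sqrt j}=\Gamma_n(S)+O(e_n). \tag{2.3}$$

The factor $\|\xi\|^2-k-1$ changes sign, and $\rho_n(S)$ need not increase with $S$. By Jensen's inequality $\Gamma_n(S)$ does. This gives our main comparison.

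**THEOREM 2.2.** *Suppose (K) and (C1)–(C3) hold. For every $a\le1/2$ and $A>0$ there is a $c>0$ such that, for all large $n$,*

$$\sum_{j\ge n}j^{-a}\hat r_j\le\big(\sqrt\lambda+cn^{-1/16}\big)\sum_{j\ge n}j^{-a}\tilde r_j+cn^{-A}. \tag{2.4}$$

*Both sums are finite for $a=1/2$. Moreover, either both risks are $O(n^{-A})$ for every $A$, or for every $\delta>0$ the inequality $\hat r_n\le(\sqrt\lambda+\delta)\tilde r_n$ holds for infinitely many $n$.*

Outside the case of superpolynomial decay, the limit of $\hat r_n/\tilde r_n$ is therefore at most $\sqrt\lambda$ whenever it exists. The next condition makes it exist.

**(H)** For some $q>1$, the limit $\phi(g)=\lim_{s\downarrow0}s^{-q}\Psi^*(sg)$ exists and is finite for every $g$, and $\phi$ is not identically zero.

**THEOREM 2.3.** *Suppose (K), (C1)–(C3) and (H) hold. Put $\hat Q=(q-1)\phi(\Sigma^{1/2}\xi)$ and $\tilde Q=(q-1)\phi(K^{1/2}\xi)$.*

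*(a) $n^{q/2}\Psi(\hat\theta_n-\theta)\Longrightarrow\hat Q$ and $n^{q/2}\Psi(\tilde\theta_n-\theta)\Longrightarrow\tilde Q$, with convergence of the means.*

*(b) $E(f(\hat Q))\le E(f(\tilde Q))$ for every nondecreasing convex $f$, and $\lim\hat r_n/\tilde r_n\le\lambda^{q/2}$.*

*(c) $P(\hat Q\le y)\ge P(\tilde Q\le y)$ whenever $P(\tilde Q\le y)>1/2$.*

Part (c) says that no limiting quantile above the median is made worse. Example 3.1 shows that $1/2$ cannot be lowered. Condition (H) holds in the usual nonregular problems.

**PROPOSITION 2.1.** *Suppose (K) and (C1)–(C3) hold.*

*(a) Suppose $T$ agrees near $0$ with a closed convex cone $\mathcal C\ne\{0\}$, and $\Psi(t)=\Psi_0(t)+o(\|t\|^\alpha)$ as $t\to0$. Here $\Psi_0$ is continuous, positive on $\mathcal C\setminus\{0\}$ and positively homogeneous of degree $\alpha>1$. Then (H) holds with $q=\alpha/(\alpha-1)$.*

*(b) If $\Theta$ and $M$ are semialgebraic, then either (H) holds or both risks are $O(n^{-A})$ for every $A$.*

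**Quantile regression.** Let $Y=\theta^\top X+\varepsilon$ with $P(\varepsilon\le0\mid X)=p\in(0,1)$, where $\theta$ lies in a compact convex set $\Theta$. Take

$$m(z,\vartheta)=\varrho_p(y-\vartheta^\top x)-\varrho_p(y),\qquad \varrho_p(e)=e\,(p-\mathbf 1[e<0]).$$

If $X$ has all moments and $E(XX^\top)$ is nonsingular, then (C1) and (C3) hold with

$$D=X(\mathbf 1[\varepsilon\le0]-p),\qquad K=p(1-p)E(XX^\top).$$

Under (K), Theorems 2.1 and 2.2 thus apply as soon as $\theta$ is the only minimizer. The density conditions (Q1)–(Q2) of [20] are not needed, and $\theta$ may lie on the boundary.

Suppose further that $\Theta$ is a polytope with nonempty interior, and that $\varepsilon$ is independent of $X$ with distribution function $F$. Assume $F(e)-p\sim c_0\operatorname{sgn}(e)|e|^\gamma$ as $e\to0$, with $c_0,\gamma>0$; compare [11]. By dominated convergence,

$$\Psi(t)=E\int_0^{X^\top t}(F(e)-p)\,de=\frac{c_0}{1+\gamma}E|X^\top t|^{1+\gamma}+o(\|t\|^{1+\gamma}).$$

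Hence Theorem 2.3 applies with $q=1+1/\gamma$.

**Quantiles.** For $X\equiv1$ we have $\Sigma=\lambda K$, so that

$$\hat r_n/\tilde r_n\to\lambda^{(1+\gamma)/(2\gamma)}.$$

A positive density corresponds to $\gamma=1$ and gives the familiar factor $\lambda$. Letting $\gamma\to\infty$ with $\lambda$ fixed shows that $\sqrt\lambda$ in (2.4) cannot be improved.

## 3. Counterexamples.

All examples use one design. Let $Z=(X,U)$, where $X$ is a bounded centered random vector and $U$ is an independent symmetric sign. Let $\Psi\ge0$ be convex and Lipschitz on a compact convex set $\Theta\ni0$, with $\Psi(0)=0$. For a fixed $w\in\mathbb R^k$ put

$$m(Z,\vartheta)=\Psi(\vartheta)-(X+Uw)^\top\vartheta,\qquad u(Z)=U. \tag{3.1}$$

Then $\theta=0$, $D=-(X+Uw)$, $\Sigma=\operatorname{Var}(X)$ and $K=\Sigma+ww^\top$.

Let $n_\pm$ be the numbers of observations with $U_j=\pm1$, and let $\bar X_\pm$ be the corresponding means. If both signs occur, the EL-weights are $1/(2n_\pm)$. The two estimators then minimize $\Psi(t)-g^\top t$ with $g$ equal to

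$$\tilde g_n=\bar X+\bar Uw\quad\text{and}\quad\hat g_n=(\bar X_++\bar X_-)/2,$$

respectively. The side information removes the noise $Uw$ exactly.

**THEOREM 3.1.** *(a) There is a problem (3.1) with $k=2$ satisfying (K) and (C1)–(C3), and a sequence $n_i\to\infty$, with the following properties. We have $\hat r_n\ge1/(4n)$ for all $n\ge2$, while $\tilde r_{n_i}=o(1/n_i)$, and*

$$\sum_{j\ge n_i}j^{-a}\tilde r_j=o\Big(\sum_{j\ge n_i}j^{-a}\hat r_j\Big)\quad\text{for every }a>1/2.$$

*(b) There is a problem (3.1) with $k=2$ satisfying all these conditions except uniqueness of the minimizer, in which $\hat r_n\ge1/(4n)$ for all $n\ge2$ and $\tilde r_n=o(1/n)$.*

In both problems the noise $Uw$ pushes $\tilde\theta_n$ onto a stretch where $M$ is flat or nearly flat, and where the remaining noise costs almost nothing. Side information takes this protection away. If the minimizer is unique, the stretch is not exactly flat, and $\tilde\theta_n$ pays for it at much larger sample sizes. Formula (2.3) measures that payment.

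The next result explains why we use the excess risk.

**THEOREM 3.2.** *Let $k\ge2$ and let $H$ be positive definite. Let $\ell:\mathbb R^k\to\mathbb R$ be continuously differentiable and minimal at $0$, with $\nabla\ell$ of polynomial growth. Suppose $\ell(t)$ is not a function of $t^\top Ht$. Then there is a problem (3.1) satisfying (K) and (C1)–(C3), with $\Psi(t)=t^\top Ht/2$ on a polytope, such that*

$$\lim_nE\big(\ell(\sqrt n(\hat\theta_n-\theta))\big)>\lim_nE\big(\ell(\sqrt n(\tilde\theta_n-\theta))\big).$$

**EXAMPLE 3.1.** Consider two ordered means. Take $\Psi(t)=\|t\|^2/2$, $\Theta=\{0\le t_2\le t_1\le1\}$, $\operatorname{Var}(X)=I$ and $w=N(2,-1)^\top$. Let $\Pi$ be the projection onto the cone $\{0\le t_2\le t_1\}$, and let $\xi_0$ be a standard normal variable independent of $\xi$. By (4.10) below,

$$\sqrt n\,\hat\theta_n\Longrightarrow\Pi(\xi),\qquad \sqrt n\,\tilde\theta_n\Longrightarrow\Pi(\xi+\xi_0w),$$

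with convergence of moments.

We have $\Pi(x)=(x_1,0)^\top$ if $x_1>0>x_2$. Also $\Pi(x)=0$ exactly when $x_1\le0$ and $x_1+x_2\le0$. As $N\to\infty$, the point $\xi+\xi_0w$ eventually lies in the first region if $\xi_0>0$ and in the second if $\xi_0<0$. So the second coordinate of $\Pi(\xi+\xi_0w)$ tends to zero. It is bounded by $\|\xi\|$, because $\Pi$ is a contraction and $\Pi(\xi_0w)$ has second coordinate zero. Its mean square thus tends to zero, while that of the second coordinate of $\Pi(\xi)$ is a positive constant. *One valid moment equation can therefore multiply the asymptotic mean squared error of a coordinate by an arbitrarily large factor.*

In the same example $P(\hat Q\le0)=3/8$, whereas $P(\tilde Q\le0)\to1/2$ as $N\to\infty$. Hence the threshold in Theorem 2.3(c) is sharp.

## 4. Details of the proofs.

The letter $c$ denotes constants that do not depend on $n$ or $t$. A sequence of events is *overwhelming* if the complements have probability $O(n^{-A})$ for every $A$. We write $u_j=u(Z_j)$ and $D_j=D(Z_j)$, and bars denote sample means. We use three published results.

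* **Rosenthal's inequality** [18]. For i.i.d. centered real $Y_j$ and $p\ge2$,
$$\|\bar Y\|_p\le c_p\big(n^{-1/2}\|Y_1\|_2+n^{-1+1/p}\|Y_1\|_p\big).$$
* **Bonis** [2, Theorem 1]. Let $p\ge2$, and let $Y_j$ be i.i.d. centered vectors with identity covariance and $E\|Y_1\|^{p+2}<\infty$. The Wasserstein distance of order $p$ between $\sqrt n\,\bar Y$ and the standard normal law is $O(n^{-1/2})$.
* **Ehrhard's inequality** [8]. Let $\Phi$ be the standard normal distribution function and $\nu$ a nondegenerate Gaussian measure on $\mathbb R^k$. For convex sets $B_0,B_1$ of positive measure and $0<s<1$,
$$\Phi^{-1}\big(\nu(sB_0+(1-s)B_1)\big)\ge s\,\Phi^{-1}(\nu(B_0))+(1-s)\,\Phi^{-1}(\nu(B_1)).$$

The function $\Psi^*$ is convex, with $0\le\Psi^*(g)\le c\|g\|$. By (C2) and compactness, $\Psi$ is bounded away from zero outside any neighborhood of $0$. The maximizers defining $\Psi^*(g)$ therefore tend to $0$ with $g$, and

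$$\Psi^*(g)=o(\|g\|),\qquad g\to0. \tag{4.1}$$

If $S'-S$ is positive semidefinite, an $\mathscr N(0,S')$ vector is distributed as an $\mathscr N(0,S)$ vector plus independent centered noise. Hence

$$E(f(S^{1/2}\xi))\le E(f(S'^{1/2}\xi))\quad\text{for every convex }f. \tag{4.2}$$

The first lemma is the standard expansion of the EL-weights, with a bound on the exceptional probability.

**LEMMA 4.1.** *If (K) holds and $D(Z)$ has all moments, then on an overwhelming event*

$$\max_j|n\pi_{nj}-1|\le n^{-1/4},\qquad\Big\|\sum_j\pi_{nj}D_j-\big(\bar D-CW^{-1}\bar u\big)\Big\|\le n^{-3/4}.$$

PROOF. Let $\epsilon=1/100$. By the inequalities of Markov and Rosenthal, there is an overwhelming event on which $\max_j(\|u_j\|+\|D_j\|)\le n^\epsilon$ and each of

$$\bar u,\qquad \frac1n\sum_ju_ju_j^\top-W,\qquad\frac1n\sum_jD_ju_j^\top-C$$

has norm at most $n^{-1/2+\epsilon}$. We work on this event with $n$ large.

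On the ball $\|\zeta\|\le n^{-1/2+2\epsilon}$ we have $|\zeta^\top u_j|\le n^{-1/2+3\epsilon}\le1/2$. Since $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, on the boundary of the ball

$$\frac1n\sum_j\log(1+\zeta^\top u_j)\le n^{-1+3\epsilon}-cn^{-1+4\epsilon}<0.$$

This strictly concave function vanishes at $0$, so its unique stationary point $\zeta_n$ lies in the ball. Thus (1.1) is solvable, and

$$n\pi_{nj}=1-\zeta_n^\top u_j+O(n^{-1+6\epsilon})$$

uniformly in $j$. This gives the first bound. Multiplying by $u_j$ and averaging gives $\zeta_n=W^{-1}\bar u+O(n^{-1+7\epsilon})$. Multiplying by $D_j$ and averaging then gives the second. □

Since no rate of convergence is available, we cannot localize. Instead we approximate the criterion on all of $T$, with an error measured by

$$N_n(t)=\Psi(t)+n^{-1/2}\|t\|.$$

**LEMMA 4.2.** *Suppose (K) and (C1)–(C3) hold. Let $(F,S)$ be either $(\mathbb M_n(\theta+\cdot)-\mathbb M_n(\theta),\Sigma)$ or $(M_n(\theta+\cdot)-M_n(\theta),K)$. Fix $A>0$. For each $n$, on an enlarged probability space, there is a standard normal $\xi$ such that, with $g=n^{-1/2}S^{1/2}\xi$ and with probability $1-O(n^{-A})$,*

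$$|F(t)-\Psi(t)+g^\top t|\le n^{-1/5}N_n(t)+n^{-A}\quad\text{for all }t\in T. \tag{4.3}$$

PROOF. Put $L_1=L+\|D\|$. Then $R(z,\cdot)$ is $L_1(z)$-Lipschitz, $0\le R(z,t)\le L_1(z)\|t\|$, and $E(R(Z,t))=\Psi(t)$. Splitting according to whether $L_1\le n^{1/50}$, and using $R\ge0$, we get

$$E(R(Z,t)^2)\le n^{1/50}\|t\|\Psi(t)+c\|t\|^2/n\le cn^{1/2+1/50}N_n(t)^2.$$

Also $\|R(Z,t)\|_p\le c_p\|t\|\le c_pn^{1/2}N_n(t)$. Let $\bar R(t)=n^{-1}\sum_jR(Z_j,t)$. For $p\ge4$, Rosenthal's inequality yields

$$\|\bar R(t)-\Psi(t)\|_p\le c_pn^{-6/25}N_n(t).$$

Hence, uniformly in $t$,

$$P\big(|\bar R(t)-\Psi(t)|>n^{-2/9}N_n(t)\big)\le c_pn^{-p/60}.$$

Take a union bound over an $n^{-A-1}$-net of $T$ with $O(n^{k(A+1)})$ points; this is possible because $p$ is arbitrary. On the overwhelming event $\max_jL_1(Z_j)\le n^{1/2}$, the functions $\bar R$, $\Psi$ and $N_n$ are $cn^{1/2}$-Lipschitz. So on an overwhelming event

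$$|\bar R(t)-\Psi(t)|\le n^{-2/9}N_n(t)+n^{-A}/2\quad\text{for all }t\in T. \tag{4.4}$$

Using $R\ge0$ again, Lemma 4.1 gives

$$\Big|\sum_j\pi_{nj}R(Z_j,t)-\bar R(t)\Big|\le n^{-1/4}\bar R(t)\le n^{-1/4}\big(2N_n(t)+n^{-A}\big). \tag{4.5}$$

The vectors $Y_j=D_j-CW^{-1}u_j$ are centered with covariance $\Sigma$. Standardize them on the range of $\Sigma$ and apply the theorem of Bonis with $p\ge\max(2,4A)$. By Markov's inequality and the symmetry of the normal law, we can construct $\xi$ so that

$$\|\sqrt n\,\bar Y+\Sigma^{1/2}\xi\|\le n^{-1/4}$$

with probability $1-O(n^{-A})$. Together with Lemma 4.1 this gives

$$\Big|\sum_j\pi_{nj}D_j^\top t+g^\top t\Big|\le2n^{-3/4}\|t\|\le2n^{-1/4}N_n(t).$$

Adding this to (4.4) and (4.5) proves (4.3) for the weighted criterion. For the unweighted one, take $Y_j=D_j$ and omit (4.5). □

The next lemma is deterministic. It converts an approximation of the criterion into two-sided bounds on the excess risk.

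**LEMMA 4.3.** *Let $0<h\le1/2$ and $\delta\ge0$. Suppose $F(0)=0$ and $|F(t)-\Psi(t)+g^\top t|\le h^3N_n(t)+\delta$ on $T$. Put*

$$v(\tau)=\max_{t\in T}\big(g^\top t-\tau\Psi(t)\big)=\tau\Psi^*(g/\tau),\qquad B=\max_{t\in T}\big(g^\top t-\Psi(t)+hN_n(t)\big),$$

*and $\eta=3h^2B+3\delta$. Then every minimizer $\hat t$ of $F$ satisfies*

$$\frac{v(1)-v(1+b)-\eta}{b}\le\Psi(\hat t)\le\frac{v(1-b)-v(1)+\eta}{b},\qquad0<b<1. \tag{4.6}$$

PROOF. Let $t_0$ attain $v(1)$. Since $v(1)\ge0$, we have $hN_n(t_0)\le B$. Since $F(\hat t)\le F(0)=0$,

$$g^\top\hat t-\Psi(\hat t)\ge-h^3N_n(\hat t)-\delta.$$

Thus $(h-h^3)N_n(\hat t)\le B+\delta$, and so $hN_n(\hat t)\le2B+2\delta$. Now $F(\hat t)\le F(t_0)$ gives

$$g^\top\hat t-\Psi(\hat t)\ge v(1)-h^3\big(N_n(\hat t)+N_n(t_0)\big)-2\delta\ge v(1)-\eta.$$

Hence $v(\tau)\ge v(1)-\eta+(1-\tau)\Psi(\hat t)$ for all $\tau>0$. Take $\tau=1\pm b$. □

**PROOF OF THEOREM 2.1.** Apply Lemma 4.2 with $A+1$ in place of $A$, and Lemma 4.3 with $h=n^{-1/15}$ and $\delta=n^{-A-1}$. We first show

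$$E(B)\le c\,\Gamma_n(K)+O(n^{-A}). \tag{4.7}$$

Let $w$ run over the $2k$ vectors obtained by multiplying the coordinate vectors by $\pm\sqrt k$. Then $\|t\|\le\max_ww^\top t$, and therefore

$$B\le\sum_w\Psi^*\Big(\frac{g+hn^{-1/2}w}{1-h}\Big).$$

By (4.2), the expectation of each term does not decrease when $S$ is replaced by $K$. It then equals

$$E\big(\Psi^*(n^{-1/2}K^{1/2}\xi')\big),\qquad \xi'=\frac{\xi+hK^{-1/2}w}{1-h}.$$

The density of $\xi'$ divided by that of $\xi$ is at most $\exp(h\|x\|^2+ch\|x\|)$. For large $n$ this is at most $2$ on $\|x\|\le\log n$. The event $\|\xi'\|>\log n$ contributes $O(n^{-A})$, since $\Psi^*$ grows at most linearly. This proves (4.7).

Next, comparing the densities of $\xi/\tau$ and $\xi$ gives

$$E(v(\tau))=E\big(\kappa(\tau)\Psi^*(g)\big),\qquad\kappa(\tau)=\tau^{k+1}\exp\big((1-\tau^2)\|\xi\|^2/2\big). \tag{4.8}$$

Here $\kappa'(1)=k+1-\|\xi\|^2$, and $|\kappa''(\tau)|\le c(1+\|\xi\|^4)\exp(h\|\xi\|^2)$ for $|\tau-1|\le h$. Apply Taylor's formula and split again at $\|\xi\|=\log n$. It follows that both

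$$\frac{E(v(1)-v(1+h))}{h}\quad\text{and}\quad\frac{E(v(1-h)-v(1))}{h}$$

equal $\rho_n(S)+O\big(h(\log n)^4\Gamma_n(S)+n^{-A}\big)$. Since $\Gamma_n(S)\le\Gamma_n(K)$, this error is $O(e_n)$.

Now take expectations in (4.6) with $b=h$. The excess risk and the two difference quotients of $v$ always lie in $[0,\max_T\Psi]$, so the event on which (4.3) fails contributes $O(n^{-A})$. By (4.7), $E(\eta)/h=O(e_n)$. This proves (2.2).

To prove (2.3), consider

$$f(y)=y\,\Gamma_{y^2}(S)=E\Big(\max_{t\in T}\big(\xi^\top S^{1/2}t-y\Psi(t)\big)\Big),\qquad y>0.$$

This function is convex and nonincreasing. By (4.1) and dominated convergence, $f(y)\to0$ as $y\to\infty$; this is where uniqueness of the minimizer is used. Differentiating (4.8), with $y^2$ in place of $n$, gives $f'(y)=-\rho_{y^2}(S)$. Thus $\rho_x(S)$ is nonnegative and nonincreasing in $x$, and

$$\int_n^\infty x^{-1/2}\rho_x(S)\,dx=2f(\sqrt n)=2\sqrt n\,\Gamma_n(S). \tag{4.9}$$

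The sum $\sum_{j\ge n}j^{-1/2}\rho_j(S)$ differs from this integral by at most $n^{-1/2}\rho_n(S)$. That difference is $O(\sqrt n\,e_n)$, because $\rho_n(S)\le(\log n)^2\Gamma_n(S)+O(n^{-A})$.

It remains to sum the errors in (2.2). Since $\sqrt j\,\Gamma_j(K)$ is nonincreasing,

$$\frac1{\sqrt n}\sum_{j\ge n}j^{-1/2-1/16}\,\Gamma_j(K)\le\Gamma_n(K)\sum_{j\ge n}j^{-1-1/16}\le cn^{-1/16}\Gamma_n(K).$$

We may assume $A\ge1$, and then the terms $j^{-A}$ contribute $O(n^{-A})$. This proves (2.3). □

**PROOF OF THEOREM 2.2.** The matrix $\lambda K-\Sigma$ is positive semidefinite, and $\Psi^*$ is convex with $\Psi^*(0)=0$. Hence

$$\Gamma_n(\Sigma)\le\Gamma_n(\lambda K)\le\sqrt\lambda\,\Gamma_n(K).$$

Write $\hat V_n$ and $\tilde V_n$ for the left side of (2.3) in the two cases. For large $n$, Theorem 2.1 gives

$$\hat V_n\le\big(\sqrt\lambda+cn^{-1/16}\big)\Gamma_n(K)+cn^{-A},\qquad\Gamma_n(K)\le\big(1+cn^{-1/16}\big)\tilde V_n+cn^{-A}.$$

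As $A$ is arbitrary, this proves (2.4) for $a=1/2$.

For $a<1/2$, put $w_n=n^{1/2-a}$ and $w_i=i^{1/2-a}-(i-1)^{1/2-a}$ for $i>n$. Then

$$\sum_{j\ge n}j^{-a}r_j=\sum_{i\ge n}w_i\sum_{j\ge i}j^{-1/2}r_j.$$

The $w_i$ are nonnegative and grow at most polynomially. So (2.4) follows from the case $a=1/2$ with a larger $A$.

Finally, suppose $\hat r_n>(\sqrt\lambda+\delta)\tilde r_n$ for all large $n$. Then $\hat V_n\ge(\sqrt\lambda+\delta)\tilde V_n$ for large $n$. The bounds above force $\tilde V_n$, and then $\hat V_n$, to be $O(n^{-A})$ for every $A$. The same holds for the risks, since $r_n\le2nV_n$. □

**PROOF OF THEOREM 2.3.** Pointwise convergence of finite convex functions is locally uniform. So $\phi$ is convex, nonnegative and positively homogeneous of degree $q$, and $\Psi^*(g)\le c\|g\|^q$ near $0$. This bound extends to all $g$ because $\Psi^*(g)\le c\|g\|$. Choose $A>q/2$. Then $n^{q/2}\Gamma_n(K)=O(1)$ and $n^{q/2}e_n\to0$.

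(a) By (2.2) and dominated convergence,

$$n^{q/2}r_n\to E\big((\|\xi\|^2-k-1)\phi(S^{1/2}\xi)\big)=(q-1)E\big(\phi(S^{1/2}\xi)\big).$$

The equality holds because $\|\xi\|$ is independent of $\xi/\|\xi\|$ and $E\|\xi\|^{q+2}=(k+q)E\|\xi\|^q$.

In (4.6) we have $n^{q/2}\eta=o_p(1)$ by (4.7), and $n^{q/2}v(\tau)=\tau^{1-q}\phi(S^{1/2}\xi)+o_p(1)$. Hence, for fixed $b$,

$$\frac{1-(1+b)^{1-q}}b\,\phi(S^{1/2}\xi)-o_p(1)\le n^{q/2}\Psi(\hat t)\le\frac{(1-b)^{1-q}-1}b\,\phi(S^{1/2}\xi)+o_p(1).$$

Both coefficients tend to $q-1$ as $b\to0$, which gives the limit laws.

(b) Apply (4.2) to the convex function $f((q-1)\phi)$. Similarly $E(\hat Q)\le\lambda^{q/2}E(\tilde Q)$, and $E(\tilde Q)>0$ because $K$ is nonsingular.

(c) This is a routine consequence of Ehrhard's inequality. The set $\mathcal A=\{(q-1)\phi\le y\}$ is closed and convex, has nonempty interior, and is not all of $\mathbb R^k$. For $\epsilon>0$ let $G\sim\mathscr N(0,\Sigma+\epsilon I)$ and $G'\sim\mathscr N(0,K-\Sigma)$ be independent. The function

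$$J(x)=\Phi^{-1}\big(P(G+x\in\mathcal A)\big)$$

is finite, and it is concave by Ehrhard's inequality. So $J(x)\le J(0)+\beta^\top x$ for some $\beta$, and

$$P(G+G'\in\mathcal A)\le E\big(\Phi(J(0)+\beta^\top G')\big)=\Phi\Big(\frac{J(0)}{\sqrt{1+\beta^\top(K-\Sigma)\beta}}\Big).$$

As $\epsilon\to0$, the left side tends to $P(\tilde Q\le y)>1/2$. For small $\epsilon$ we thus have $J(0)>0$, and the right side is at most $\Phi(J(0))=P(G\in\mathcal A)$. Since $\mathcal A$ is closed, $\limsup_{\epsilon\to0}P(G\in\mathcal A)\le P(\hat Q\le y)$. □

**PROOF OF PROPOSITION 2.1.** (a) Let $\phi(g)=\max_{t\in\mathcal C}(g^\top t-\Psi_0(t))$. It is finite, positively homogeneous of degree $q$ and not identically zero. Replacing $\Psi_0$ by $\tau\Psi_0$ multiplies it by $\tau^{1-q}$.

Given $0<\epsilon<1$, choose a ball about $0$ in which $T$ agrees with $\mathcal C$ and $(1-\epsilon)\Psi_0\le\Psi\le(1+\epsilon)\Psi_0$. For small $g$, the maximizers for $\Psi$ and for $(1\pm\epsilon)\Psi_0$ lie in this ball. Hence

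$$(1+\epsilon)^{1-q}\phi(g)\le\Psi^*(g)\le(1-\epsilon)^{1-q}\phi(g),$$

which gives (H).

(b) By the Tarski–Seidenberg theorem, $\Psi^*$ and $\omega(s)=\max_{\|g\|\le1}\Psi^*(sg)$ are semialgebraic. A semialgebraic function of $s>0$ either vanishes for small $s$ or is asymptotic to a nonzero multiple of a power of $s$ as $s\downarrow0$; see [7].

If $\omega$ vanishes near $0$, then $\Gamma_n(K)=O(n^{-A})$ for every $A$, and (2.3) gives the same for both risks. Otherwise $\omega(s)\sim c_0s^q$ with $c_0>0$, and $q>1$ by (4.1). For each $g$, the function $\Psi^*(sg)$ is semialgebraic in $s$ and is $O(s^q)$, so $s^{-q}\Psi^*(sg)$ converges. The convergence is locally uniform, so the limit has maximum $c_0$ on the unit ball. □

**PROOF OF THEOREM 3.1.** In (3.1) take $X=(V,0)^\top$ with $V$ a symmetric sign, and $w=(0,1)^\top$. Then $K=I$. Let $\psi$ be an even, convex, $1$-Lipschitz function on $\mathbb R$ with $\psi(0)=0$. Define

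$$\chi(g)=\max\{g_1^2/2,\ \psi(g_2)\},\qquad\Psi(t)=\max_{g\in[-2,2]^2}\big(g^\top t-\chi(g)\big),\qquad\Theta=[-1,1]^2.$$

Then $\Psi$ is convex, Lipschitz and nonnegative, with $\Psi(0)=0$.

Let $g\in[-1,1]^2$. By conjugate duality, the minimizers of $\Psi(t)-g^\top t$ over $\mathbb R^2$ form the subdifferential $\partial\chi(g)$, and on this set $\Psi(t)=g^\top t-\chi(g)$. The set $\partial\chi(g)$ is the convex hull of the subgradients of the active branches. It lies in $\Theta$, so it is also the set of minimizers over $\Theta$. Taking $g=0$ shows that (C2) holds exactly when $\partial\psi(0)=\{0\}$.

When both signs of $U$ occur, $\hat g_n=(\hat g_{n1},0)^\top$ and $\Psi(\hat\theta_n)=\hat g_{n1}^2/2$. Given the $U_j$, the mean of $\hat g_{n1}^2$ is $(1/n_++1/n_-)/4\ge1/n$. Therefore

$$\hat r_n\ge\frac{1-2^{1-n}}{2n}\ge\frac1{4n},\qquad n\ge2.$$

For the unweighted estimator from $j$ observations, $\tilde g_j=(\bar V,\bar U)^\top$. Since $g^\top t-\chi(g)$ is affine in $t$, we get $\tilde r_j\le I_j+E(e(\bar U))$, where

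$$I_j=\tfrac12E\big(\bar V^2\,\mathbf 1[\psi(\bar U)\le\bar V^2/2]\big),\qquad e(x)=\max_{y\in\partial\psi(x)}xy-\psi(x).$$

We have $I_j\le1/j$. Since $E(\bar V^4)\le3/j^2$, the Cauchy–Schwarz inequality also gives

$$jI_j\le P\big(\psi(\bar U)\le\bar V^2/2\big)^{1/2}.$$

For (b), take $\psi(x)=|x|$. Then $e=0$, and the last probability tends to zero by the central limit theorem.

For (a), define recursively

$$n_1=16,\qquad b_i=n_i^{-1/4},\qquad s_i=n_i^{-i},\qquad n_{i+1}=s_i^{-5},$$

and put $\psi(x)=\sum_lb_l(|x|-s_l)_+$. Then $\sum_lb_l<1$, $\partial\psi(0)=\{0\}$, and

$$e(x)=\sum_lb_ls_l\,\mathbf 1[|x|\ge s_l].$$

We bound three contributions to $\tilde r_j$ for $j\ge n_i$, as $i\to\infty$.

First, let $n_i\le j\le n_i^{3/2}$. The event $\psi(\bar U)\le\bar V^2/2$ implies $b_i(|\bar U|-s_i)\le\bar V^2/2$, and hence

$$\sqrt j\,|\bar U|\le n_i^{3/4-i}+n_i^{-1/4}\,j\bar V^2.$$

The right side tends to zero in probability, uniformly in this range of $j$. By the central limit theorem, $jI_j\to0$ uniformly in the range. Using $I_j\le1/j$ for larger $j$, we get $\sum_{j\ge n_i}j^{-a}I_j=o(n_i^{-a})$.

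Second, the terms $l<i$ in $E(e(\bar U))$ total at most

$$P(|\bar U|\ge s_{i-1})\le3j^{-2}s_{i-1}^{-4}\le3n_i^{-1/5}/j.$$

Their sum against $j^{-a}$ is also $o(n_i^{-a})$.

Third, for $0\le\beta<1/2$ we have $P(|\bar U|\ge s)\le(js^2)^{-\beta}$. The terms $l\ge i$ therefore total at most $j^{-\beta}s_i^{1-2\beta}$. Since $a>1/2$, we can choose $\beta$ with $a+\beta>1$. Their sum against $j^{-a}$ is then $O(n_i^{-i(1-2\beta)})=o(n_i^{-a})$.

Thus $\sum_{j\ge n_i}j^{-a}\tilde r_j=o(n_i^{-a})$, whereas $\sum_{j\ge n_i}j^{-a}\hat r_j\ge n_i^{-a}/(4a)$. The same three bounds at $j=n_i$, with $\beta=0$, give $\tilde r_{n_i}=o(1/n_i)$. □

**PROOF OF THEOREM 3.2.** In the design (3.1), put $\hat g_n=\tilde g_n$ if only one sign occurs. The vector $\hat g_n$ is bounded. By Lemma 4.1 it is within $n^{-3/4}$ of $\bar X$ on an overwhelming event. Therefore

$$\sqrt n\,\hat g_n\Longrightarrow\mathscr N(0,\Sigma),\qquad\sqrt n\,\tilde g_n\Longrightarrow\mathscr N(0,K), \tag{4.10}$$

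and the moments of every order of both sequences are bounded.

After a linear change of coordinates we may take $H=I$. Spheres are connected and $\ell$ is not radial, so $\ell$ has a nonzero tangential derivative at some point other than $0$. After a rotation, $\partial_2\ell(s,0,\dots,0)\ne0$ for some $s>0$. Since $\nabla\ell(0)=0$,

$$I(\sigma):=E\big(\partial_2\ell(\sigma\xi_1^+,0,\dots,0)\big)=\frac1{\sigma\sqrt{2\pi}}\int_0^\infty\partial_2\ell(s,0,\dots,0)\,e^{-s^2/(2\sigma^2)}\,ds,$$

where $\xi_i^+=\max(\xi_i,0)$. By uniqueness of the Laplace transform in the variable $s^2$, we have $I(\sigma)\ne0$ for some $\sigma>0$. Reversing the second coordinate if necessary, we may assume $I(\sigma)<0$.

The function

$$\Lambda(\epsilon,\delta)=E\big(\ell(\sigma\xi_1^+,\epsilon\xi_2^+,\delta\xi_3^+,\dots,\delta\xi_k^+)\big)$$

is continuous, and $\partial_\epsilon\Lambda(0,0)=E(\xi_2^+)I(\sigma)<0$. So there are $\epsilon,\delta>0$ with $\Lambda(\epsilon,\delta)<\Lambda(0,\delta)$. In (3.1) take

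$$\Theta=[0,1]^k,\qquad\operatorname{Var}(X)=\operatorname{diag}(\sigma^2,0,\delta^2,\dots,\delta^2),\qquad w=(0,\epsilon,0,\dots,0)^\top.$$

Then $K$ is positive definite and all the conditions hold. The estimators are obtained by clipping each coordinate of $\hat g_n$ and $\tilde g_n$ to $[0,1]$. By (4.10) and the polynomial growth of $\ell$, the two limits in the theorem are $\Lambda(0,\delta)$ and $\Lambda(\epsilon,\delta)$, respectively. □
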